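# A linear number of Gale–Hoffman-type inequalities approximately decides the feasibility of independent normal flows

Claude

*Autonomous unpublished manuscript*

For a capacitated network with $n$ nodes, one of them a slack node, and independent normal supplies and demands, we construct $O_\varepsilon(n)$ inequalities that decide feasibility up to a relative tolerance $\varepsilon$ on the arc bounds. If infeasibility has probability $p\le 1/2$, they err with probability at most $p^{1/\varepsilon}$. This gives randomized polynomial-time approximation schemes, however small the risk, for computing $p$ (with the same tolerance, without which the problem is NP-hard) and for chance-constrained capacity design in undirected networks.

*Key words:* Gale–Hoffman inequalities, feasible flow, network reliability, rare events, chance constraints.

When the supplies and demands of a network are random, the probability that they can be met is the probability that all the Gale–Hoffman inequalities hold. Wallace and Wets [22] proposed to compute it by discarding the redundant inequalities and testing samples against the rest. They showed that, with the capacities regarded as variables, the inequality of a node set is needed exactly when the set and its complement are both connected. Two obstacles remain. The surviving inequalities can still be exponential in number, and in a reliable network almost no sample violates any of them.

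This paper removes both obstacles for independent normal external flows, at the price of a small tolerance on the arc bounds. The step beyond discarding inequalities is to change their right-hand sides, so that one inequality stands for all those with nearly the same left-hand side. A number of inequalities linear in $n$ then suffices, and the same node sets serve at every risk level up to $1/2$ (Theorem 1). We use them to estimate the probability of infeasibility (Theorem 2) and to choose nearly optimal capacities in an undirected network (Theorem 3). For arbitrary covariance matrices the bounds become quasi-polynomial (Theorem 4). The constants depend very badly on the tolerance, and no claim of practical efficiency is made.

The bounds of Prékopa and Boros [19] start from an explicit list of inequalities. So does the estimator of Karp and Luby [13], analyzed for normal vectors in [16], which is accurate however rare the event but whose work grows with the list. The rare-event schemes of [1, 6] are proved efficient as the event becomes rarer in a model of fixed dimension. For rare chance constraints see also [4]. Closest in form to Theorem 1 is the result of De, Nadimpalli, O'Donnell and Servedio [7] that the supremum of a centered Gaussian process is approximated *in mean* by a maximum of boundedly many affine functions. The last step of our proof uses their method. Approximation in mean does not control rare events, and for these we need the structure of the network.

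Let $[\mathcal N,\mathcal A]$ be a network with $n$ nodes, $m$ arcs and capacities $c_k>0$, connected when directions are ignored. An internal flow $z$ *carries* the external flow $f$ if outflow minus inflow equals $f_i$ at each node $i$. We call $f$ *feasible* if it is carried by some $z$ with $0\le z\le c$. Write $b(Y)$ for the membership vector of a node set $Y$, and $f(Y):=\langle b(Y),f\rangle$.

**Gale–Hoffman lemma** [10, 12]. *An external flow with $f(\mathcal N)=0$ is feasible if and only if, for every node set $Y$, $f(Y)$ is at most the total capacity of the arcs leaving $Y$.* □

One node, $0$, is the *slack node* and absorbs the imbalance of the others. We therefore regard $f$ as a vector indexed by $V:=\mathcal N\setminus\{0\}$. **Except in Theorem 4, the $f_i$, $i\in V$, are independent and normal, with arbitrary means and with variances $w_i\ge0$, not all zero.**

The *load factor* $F(f)$ is the least $\lambda$ such that $f$ is carried by a flow with
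$$|z_k-c_k/2|\le\lambda c_k/2\qquad\text{for all }k\in\mathcal A .$$
Put $p(\lambda):=\operatorname{Prob}\{F(f)>\lambda\}$, so that $p(1)$ is the probability of infeasibility. Changing $\lambda$ moves both bounds of a one-way arc. In an undirected network, where arcs come in opposite pairs of equal capacity, it simply multiplies the capacities by $\lambda$.

The symbol $C(\cdot)$ denotes constants depending only on the indicated arguments. An algorithm is *efficient* if its running time is $C(\varepsilon)$ times a fixed polynomial in the length of the rational input. Randomized algorithms succeed with probability at least $3/4$, which in our case can be raised by taking more samples. We do not track the rounding errors, which can be made exponentially small, in normal variates, singular vectors and solutions of convex programs. Very small probabilities are stored by their logarithms.

**Theorem 1 (a short system).** *For $0<\varepsilon<1$, an efficient randomized algorithm finds sets $Y_1,\dots,Y_N\subset V$, with $N\le C(\varepsilon)n$, and numbers $u_j,d_j$ such that*
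$$G(f):=\max_{j\le N}\big(u_j\langle b(Y_j),f\rangle+d_j\big)$$
*satisfies, for every $\lambda$ with $p(\lambda)\le1/2$,*
$$\operatorname{Prob}\{|F(f)-G(f)|>\varepsilon(F(f)+\lambda)\}\le p(\lambda)^{1/\varepsilon}.\tag{1}$$

Suppose for instance that $p(1)\le1/2$. Outside an event of probability at most $p(1)^{1/\varepsilon}$, the system
$$u_j\langle b(Y_j),f\rangle\le 1-d_j,\qquad j=1,\dots,N,$$
holds if $F(f)\le1-2\varepsilon$ and fails if $F(f)>(1+\varepsilon)/(1-\varepsilon)$.

To prepare for the proof, subtract from $f$ the external flow carried by $c/2$, and replace each arc by an undirected edge of half its capacity. This changes the distribution of $f$ only through its mean. From now on the network is undirected and $c$ denotes its edge capacities. Let $c(Y)$ be the capacity of the edges with exactly one end in $Y$, and $c(Y_1,Y_2)$ that of the edges between $Y_1$ and $Y_2$. By the Gale–Hoffman lemma and decomposition into level sets,
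$$F(f)=\max_{\emptyset\ne Y\subset V}\frac{|f(Y)|}{c(Y)}=\max_{x\in K}\langle x,f\rangle ,$$
where, with $x_0:=0$,
$$K:=\{x\in\mathbb R^V\mid \mathrm{TV}(x)\le1\},\qquad \mathrm{TV}(x):=\sum_{k=\{i,j\}}c_k|x_i-x_j| .$$

Distances between vectors refer to the seminorm $\|x\|:=(\sum_i w_ix_i^2)^{1/2}$, the standard deviation of $\langle x,f\rangle$. We call $w(Y):=\sum_{i\in Y}w_i$ the *weight* of $Y$, and set
$$\rho:=\max_{x\in K}\|x\|=\max_{\emptyset\neq Y\subset V}\sqrt{w(Y)}/c(Y).$$

The first lemma spreads the weight of each node over a larger region, with a congestion bound independent of $n$. The duality between such flows and metrics is familiar from graph partitioning [9].

**Lemma 1 (spreading).** *For $\tau>0$, a linear program yields a number $\kappa(\tau)\le32\rho\sqrt\tau$ and probability distributions $\mu_i$ on $\mathcal N$, $i\in V$, such that $\mu_i(j)\le w_j/\tau$ for all $j\in V$, and*
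$$\sum_{i\in V}w_i\,|b(Y)_i-\mu_i(Y)|\le\kappa(\tau)\,c(Y)\qquad\text{for all }Y\subset V.\tag{2}$$

**Proof.** Minimize $\kappa$ over distributions $\mu_i$ obeying the stated bounds and flows $z^i$ that send $w_i\mu_i(j)$ from $i$ to each $j$, subject to $\sum_i|z^i_k|\le\kappa c_k$ for all $k$. The net amount of $z^i$ leaving $Y$ is $w_i(b(Y)_i-\mu_i(Y))$, which gives (2).

By the minimax theorem it suffices to fix edge lengths $l_k\ge0$ with $\sum c_kl_k=1$ and to find such flows with $\sum_{i,k}l_k|z_k^i|\le32\rho\sqrt\tau$. Let $d$ be the shortest-path distance and $B(i,r)$ its closed balls. Let $r_\tau(i)$ be the least $r$ for which $B(i,r)$ contains $0$ or has weight at least $\tau$. Send $w_i$ along shortest paths, to $0$ in the first case, and otherwise to the nodes of this ball in proportion to their weights. The cost is at most $M(\tau):=\sum_iw_ir_\tau(i)$.

For $r_{\tau/16}(i)\le r<r_\tau(i)/2$, the ball $B(i,r)$ avoids $0$ and has weight at least $\tau/16$. Hence $c(B(i,r))\ge\sqrt\tau/(4\rho)$. Integrating over $r$ gives
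$$\frac{\sqrt\tau}{4\rho}\Big(\frac{r_\tau(i)}2-r_{\tau/16}(i)\Big)\le\sum_k c_kl_k,$$
where the sum is over the edges having an end $v$ with $d(i,v)<r_\tau(i)/2$.

For fixed $v$, the nodes $i$ with this property have total weight less than $\tau$. Indeed, if $i$ is the one farthest from $v$, they all lie in $B(i,2d(i,v))$, whose radius is less than $r_\tau(i)$. So after multiplication by $w_i$ and summation over $i$, the right-hand side is at most $2\tau$, and
$$M(\tau)\le2M(\tau/16)+16\rho\sqrt\tau .$$
Since $M$ vanishes for small arguments, iteration gives $M(\tau)\le32\rho\sqrt\tau$. □

If $Y$ attains $\rho$ and $2w(Y)\le\tau\le4w(Y)$, then $\mu_i(Y)\le1/2$ for all $i$, and (2) gives $\kappa(\tau)\ge\rho\sqrt\tau/4$. By letting $\tau$ run through powers of two, we thus determine $\rho$ within a factor 128. Theorem 1 is invariant under scaling of the edge capacities, so in its proof we assume
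$$1/128\le\rho\le1 .\tag{3}$$
In particular, $c(Y)\ge\sqrt{w(Y)}$ for all $Y\subset V$.

Call a set $Y\subset V$ of positive weight *$\eta$-solid* if
$$c(Y)\le\frac{\sqrt{w(Y)}}{\eta}\qquad\text{and}\qquad c(Y_1,Y_2)\ge\eta\,\frac{\min\{w(Y_1),w(Y_2)\}}{\sqrt{w(Y)}}$$
for every partition of $Y$ into $Y_1,Y_2$. In [22], disconnected sets are redundant. The next lemma is a quantitative counterpart.

**Lemma 2 (approximate redundancy).** *Let $0<\delta<1$. For every $f$ there is a nonempty $Y\subset V$ with $|f(Y)|/c(Y)\ge(1-\delta)F(f)$ such that either $\sqrt{w(Y)}\le\delta c(Y)$ or $Y$ is $(\delta^2/7)$-solid.*

**Proof.** We may assume $F(f)=1$. Choose $Y$ to maximize
$$|f(Y)|/c(Y)+\delta\,w(Y)/c(Y)^2 .$$
The second term is at most $\delta$. So the maximum $\Psi$ lies in $[1,2]$, and the first term is at least $1-\delta$.

Partition $Y$ into nonempty sets $Y_1,Y_2$ of weights $W_1,W_2$. Put $W:=w(Y)$, $\bar c:=c(Y)$ and $s:=c(Y_1,Y_2)$, so that $c(Y_1)+c(Y_2)=\bar c+2s$. Add the two inequalities $\Psi c(Y_i)\ge|f(Y_i)|+\delta W_i/c(Y_i)$ and use Cauchy–Schwarz:
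$$\Psi(\bar c+2s)\ge|f(Y)|+\delta\,\frac{W+2\sqrt{W_1W_2}}{\bar c+2s}.$$
Subtract $\Psi\bar c=|f(Y)|+\delta W/\bar c$ and multiply by $(\bar c+2s)/2$. Since $W\le\bar c^{\,2}$,
$$\delta\sqrt{W_1W_2}\le\Psi s(\bar c+2s)+\delta Ws/\bar c\le s(3\bar c+4s).$$
Thus $\delta\sqrt{W_1W_2}\le7\bar cs$ if $s\le\bar c$. The same holds if $s>\bar c$, again because $W\le\bar c^{\,2}$. When $\sqrt W>\delta\bar c$, both conditions of solidity follow. □

The heart of the proof is that there are only linearly many essentially different solid sets.

**Lemma 3 (few solid sets).** *For $0<\eta<1$ one can find, in time $C(\eta)$ times a polynomial, a family $\mathcal Z$ of at most $C(\eta)n$ subsets of $V$ such that every $\eta$-solid $Y$ satisfies $w(Y\triangle Z)\le\eta\,w(Y)$ for some $Z\in\mathcal Z$.*

**Proof.** Put
$$\zeta:=\eta/500,\qquad\theta:=(\zeta\eta/64)^2,\qquad\gamma:=\exp\big(-20/(\theta^2\eta^2\zeta)\big).$$
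Fix a power of two $W$, and consider the solid sets $Y$ with $W\le w(Y)<2W$. Only polynomially many values of $W$ are relevant. Apply Lemma 1 with $\tau:=\theta W$. As $c(Y)\le2\sqrt W/\eta$,
$$\sum_iw_i|b(Y)_i-\mu_i(Y)|\le\zeta W.\tag{4}$$

A *seed* is a node $v\in V$ with $0<w_v<2W$. It is *good* for $Y$ if $v\in Y$ and $\mu_v(Y)\ge1/2$. By (4), the good seeds have total weight at least $W-2\zeta W\ge W/2$. For each seed we shall construct a list of at most $C(\eta)$ sets that approximates every $Y$ for which the seed is good.

*Localization.* Fix a seed $v$ and put $D:=8\sqrt W/(\theta\eta)$. Let $Q$ be the set of $\phi\in[0,1]^V$, with $\phi_0:=0$, such that
$$\sum_iw_i\phi_i\le2W,\qquad\mathrm{TV}(\phi)\le2\sqrt W/\eta,$$
and such that, for some $g$ with $0\le g_i\le4W\mu_v(i)\phi_i$, the external flow $(g_i-w_i\phi_i)_{i\in V}$ is carried by a flow with
$$|z_k|\le Dc_k\min\{\phi_i,\phi_j\}\qquad\text{for each edge }k=\{i,j\}.$$
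These conditions are linear in $(\phi,g,z)$, and $0\in Q$.

If $v$ is good for $Y$, then $b(Y)\in Q$. To see this, take $g_i:=w(Y)\mu_v(i)/\mu_v(Y)$ on $Y$ and $g_i:=0$ elsewhere. Then $g_i\le4W\mu_v(i)\le4w_i/\theta$ and $g(Y)=w(Y)$. For every partition of $Y$, solidity gives
$$|g(Y_1)-w(Y_1)|=|g(Y_2)-w(Y_2)|\le\frac4\theta\min\{w(Y_1),w(Y_2)\}\le D\,c(Y_1,Y_2).$$
The Gale–Hoffman lemma, applied to the network induced by $Y$, supplies the required flow.

Next we show that small values contribute little to any $\phi\in Q$. For $0<t<1$ let $\omega(t):=\sum_{i:\phi_i\le t}w_i\phi_i$ and $S_t:=\{i\mid\phi_i>t\}$. Flow balance on $V\setminus S_t$ gives
$$\omega(t)\le4Wt+Dt\,c(S_t).$$
Divide by $t$ and integrate over $[\gamma,1]$. Since $\omega$ is nondecreasing and $\int_0^1c(S_t)\,dt=\mathrm{TV}(\phi)$,
$$\omega(\gamma)\log(1/\gamma)\le4W+16W/(\theta\eta^2)\le20W/(\theta\eta^2).$$
Hence $\omega(\gamma)\le\zeta\tau$.

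Now let $\phi$ maximize $\sum_iw_i\min\{\phi_i,\gamma\}$ over $Q$, which is a linear program. Put $U:=\{i\mid w_i>0,\ \phi_i\ge\gamma\}$. If $v$ is good for $Y$, the one-sided derivative of the objective in the direction $b(Y)-\phi$ is nonpositive. This derivative is at least $w(Y\setminus U)-\omega(\gamma)$. Therefore
$$w(U)\le2W/\gamma,\qquad w(Y\setminus U)\le\zeta\tau.\tag{5}$$
The set $U$ depends on $v$ and $W$, but not on $Y$.

*Enumeration.* We use subspace enumeration, as in [3]. On $\mathbb R^U$, with the norm $\|\cdot\|$, define $(Ay)_i:=\sum_{j\in U}\mu_i(j)y_j$. The squared singular values of $A$ sum to
$$\sum_{i,j\in U}w_i\mu_i(j)^2/w_j\le w(U)/\tau\le2/(\gamma\theta).$$
So the left singular vectors with singular value at least $\sqrt\zeta$ span a space $E$ of dimension at most $2/(\gamma\theta\zeta)$.

Let $v$ be good for $Y$, and let $y:=b(Y\cap U)$. For $i\in U$, the number $|y_i-(Ay)_i|$ is at most 1, and also at most
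$$|b(Y)_i-\mu_i(Y)|+b(Y)_i\,\mu_i(Y\setminus U).$$
By (5), $\mu_i(Y\setminus U)\le\zeta$, so (4) gives $\|y-Ay\|^2\le3\zeta W$. Moreover $\|b(Y)-y\|^2\le\zeta W$, and $Ay$ is within $\sqrt\zeta\,\|y\|\le\sqrt{2\zeta W}$ of $E$. Thus $b(Y)$ is within $4.2\sqrt{\zeta W}$ of its projection on $E$, and this projection has norm at most $\sqrt{2W}$.

Take a grid of $C_1=C(\eta)$ points of $E$ that covers the ball of radius $\sqrt{2W}$ to within $0.8\sqrt{\zeta W}$. For each grid point $y'$, put $Z:=\{i\in U\mid y'_i\ge1/2\}$ on the list of $v$. Since $w(Y\triangle Z)\le4\|b(Y)-y'\|^2$, some listed set has $w(Y\triangle Z)\le100\zeta W$.

*Pruning.* It remains to avoid paying separately for each scale $W$. Measure the distance between sets by the weight of their symmetric difference. Call a listed set $Z$ *popular* if the seeds whose lists contain a set within $200\zeta W$ of $Z$ have total weight at least $W/2$. A listed set within $100\zeta W$ of one of our solid sets is popular, as the good seeds show.

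Keep a maximal family of popular sets at mutual distances greater than $400\zeta W$. Each solid set of this scale is then within $500\zeta W=\eta W$ of a kept set. An entry of a list is within $200\zeta W$ of at most one kept set. So the number kept is at most $2C_1\sum_v w_v/W$, the sum being over the seeds. For a fixed node $v$, the sum of $w_v/W$ over the powers of two $W>w_v/2$ is less than 4. At most $8C_1n$ sets are therefore kept over all scales. □

Call a finite set $H\subset\mathbb R^V$ a *$\delta$-skeleton* if, for every $f$, some $x\in K$ within distance $\delta$ of $H$ satisfies $\langle x,f\rangle\ge(1-\delta)F(f)$.

Take $\mathcal Z$ from Lemma 3 with $\eta=\delta^2/7$. Then $0$ and the vectors
$$j\delta\,b(Z)/\sqrt{w(Z)}\qquad(Z\in\mathcal Z,\ w(Z)>0,\ j\in\mathbb Z,\ |j|\le1/\delta)$$
form a $2\delta$-skeleton. Indeed, let $x=\pm b(Y)/c(Y)$ come from Lemma 2. Either $\|x\|\le\delta$, or $Y$ is $\eta$-solid. In the second case the normalizations of $b(Y)$ and of some $b(Z)$ differ by at most $2\sqrt\eta\le\delta$, and rounding $\|x\|\le1$ down to a multiple of $\delta$ costs at most another $\delta$.

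So for every $\delta$ we can compute a $\delta$-skeleton consisting of at most $C(\delta)n$ multiples of membership vectors.

We need three facts about the centered normal vector $\xi:=f-\mathrm Ef$. Let $\bar\Phi$ denote the standard normal tail.

* *Concentration* [14]. A maximum $\Gamma$ of affine functions of $\xi$ whose linear parts have seminorm at most $r$ has variance at most $r^2$, and $\operatorname{Prob}\{|\Gamma-\mathrm E\Gamma|>s\}\le2e^{-s^2/(2r^2)}$.
* *Anderson's inequality* [2]. Translating a convex set symmetric about $0$ does not increase the probability that it contains $\xi$.
* *Majorizing measures* [21]. There is an absolute constant $L$ such that every finite $T\subset\mathbb R^V$ carries a probability distribution $\pi$ with
$$\int_0^\infty\sqrt{\log\big(1/\pi(T(x,r))\big)}\,dr\le L\,\mathrm E\max_{y\in T}\langle y,\xi\rangle\qquad\text{for all }x\in T,$$
where $T(x,r):=\{y\in T\mid\|y-x\|\le r\}$.

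**Proof of Theorem 1.** Let $\ell:=\mathrm EF(\xi)\ge\rho\sqrt{2/\pi}$, and suppose $p(\lambda)\le1/2$. By Anderson's inequality,
$$p(\lambda)\ge\operatorname{Prob}\{F(\xi)>\lambda\}\ge2\bar\Phi(\lambda/\rho).\tag{6}$$
Hence $\lambda\ge2\rho/3$. A mean exceeds a median by at most one standard deviation, so $\ell\le\lambda+\rho\le3\lambda$. Also $2\bar\Phi(u)\ge e^{-u^2/2-u}\ge e^{-2u^2}$ for $u\ge2/3$. With (3), this gives
$$\lambda\ge1/192,\qquad p(\lambda)\ge\exp(-2^{15}\lambda^2).\tag{7}$$
By sampling $F(\xi)$, find $\lambda_0\in[\ell/6,\ell/3]$. Every $\lambda$ under consideration is at least $\lambda_0$.

Following [7], we cover the relevant part of $K$ by cells of varying radii and replace the fluctuation within each cell by its mean. Put
$$\sigma:=\varepsilon\lambda_0/16,\qquad J:=\lceil192L/\varepsilon\rceil,\qquad r_i:=2^{-i}r_0,\qquad\delta:=r_J,$$
where $r_0\le\varepsilon$ will be chosen as a function of $\varepsilon$. Compute a $\delta$-skeleton $H$. Discard its points farther than $\delta$ from $K$. For each remaining point choose a point of $K$ within $\delta$ of it, and let $T$ be the set of chosen points.

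If $\pi$ is a majorizing measure on $T$, each $x\in T$ has an $i<J$ with $\pi(T(x,r_i))\ge e^{-\sigma^2/r_i^2}$. Otherwise each interval $[r_{i+1},r_i]$ would contribute more than $\sigma/2$ to the integral, whereas $J\sigma/2\ge L\ell$. Linear programming therefore finds a probability distribution $\pi$ on $T$ with
$$\sum_{i=0}^{J-1}e^{\sigma^2/r_i^2}\,\pi(T(x,r_i))\ge1\qquad\text{for all }x\in T.$$

For each $x$ choose a ball whose term in this sum is at least $1/J$. Scan these balls in order of decreasing radius, keeping those disjoint from the ones already kept. Let the kept balls have centers $x_j$ and radii $s_j$, $j=1,\dots,N$. Every point of $T$ is within $2s_j$ of some $x_j$, and disjointness gives
$$\sum_je^{-\sigma^2/s_j^2}\le J.\tag{8}$$

Let $h_j\in H$ be a point within $\delta$ of $x_j$, and define
$$K_j:=\{x\in K\mid\|x-h_j\|\le4s_j\},\qquad\Gamma_j(f):=\max_{x\in K_j}\langle x-h_j,f\rangle .$$
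Since $2s_j+3\delta\le4s_j$, the cells $K_j$ cover all points of $K$ within $\delta$ of $H$. Thus, for every $f$,
$$(1-\delta)F(f)\le\max_j\big(\langle h_j,f\rangle+\Gamma_j(f)\big)\le F(f).\tag{9}$$

Evaluating $\Gamma_j$ is a convex program. By concentration, averages over $O(\varepsilon^{-2}\log 2N)$ samples give, with high probability, numbers $d_j$ with $|d_j-\mathrm E\Gamma_j|\le\varepsilon\lambda_0/2$ for all $j$. The function $G(f):=\max_j(\langle h_j,f\rangle+d_j)$ has the required form, and $N\le|H|\le C(\varepsilon)n$.

By (9), the event in (1) forces $|\Gamma_j-\mathrm E\Gamma_j|>\varepsilon\lambda/2$ for some $j$. By concentration, (8) and $\sigma^2\le\varepsilon^2\lambda^2/256$, its probability is at most
$$\sum_j2\exp\Big(-\frac{\varepsilon^2\lambda^2}{128s_j^2}\Big)\le2J\exp\Big(-\frac{\varepsilon^2\lambda^2}{256r_0^2}\Big).$$
The number $J$ does not depend on $r_0$, and $\lambda\ge1/192$. For $r_0$ small enough in terms of $\varepsilon$, the bound is therefore at most $\exp(-2^{15}\lambda^2/\varepsilon)$. By (7), this is at most $p(\lambda)^{1/\varepsilon}$. □

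The event $\{G>\lambda\}$ is a union of $N$ half-spaces, so the method of [13, 16] applies to it. Choose a half-space in proportion to its probability, draw $f$ conditionally on it, and accept $f$ with probability one over the number of half-spaces containing it. An accepted sample has the law of $f$ given $G>\lambda$. The acceptance rate is $\operatorname{Prob}\{G>\lambda\}$ divided by the sum of the $N$ probabilities, and so is at least $1/N$. We can thus efficiently sample from this event and estimate its probability with small relative error.

**Theorem 2 (probability of infeasibility).** *For $0<\varepsilon<1$, an efficient randomized algorithm returns $\hat p$ with*
$$(1-\varepsilon)\,p(1+\varepsilon)\le\hat p\le(1+\varepsilon)\,p(1-\varepsilon).$$
*Approximating $p(1)$ itself within a factor 2 is NP-hard, even for undirected networks and zero means.*

**Proof.** If $p(1)\ge1/4$, plain sampling suffices. After a preliminary sample we may therefore assume $p(1)\le1/2$. Apply Theorem 1 with accuracy $\varepsilon/10$ and $\lambda=1+\varepsilon$. The exceptional event has probability at most $p(1+\varepsilon)^{10/\varepsilon}\le(\varepsilon/4)p(1+\varepsilon)$. Outside it, $F>1+\varepsilon$ implies $G>1$, and $G>1$ implies $F>1-\varepsilon$. Return an estimate of $\operatorname{Prob}\{G>1\}$ with relative error $\varepsilon/4$.

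For hardness we use minimum bisection [11]. Given a graph on an even number $\nu$ of nodes and an integer $k<\nu^2/4$, the question is whether some bisection cuts at most $k$ edges. Give the edges capacity 1 and the nodes variance 1, and put $B:=8\nu^4$. Add the slack node and a hub of variance $\nu^2-\nu/2$. Join each graph node to the hub with capacity $B\nu$, and to the slack node with capacity $B\nu+B$. Join the hub to the slack node with capacity $B\nu^2-B\nu/2-k-1$.

A set without the hub has $c(Y)\ge2B\nu\sqrt{w(Y)}$. Now let $Y$ consist of the hub and $\nu/2+j$ graph nodes, and let it cut $k+1+u$ graph edges. Then $|u|\le\nu^2/4$, $w(Y)=\nu^2+j$ and $c(Y)=2B\nu^2+Bj+u$. Hence
$$c(Y)^2-4B^2\nu^2w(Y)=(Bj+u)^2+4B\nu^2u,$$
which is negative exactly when $j=0$ and $u<0$.

So $\rho^{-2}\le4B^2\nu^2-1/(2\nu^2)$ if the bisection exists, and $\rho^{-2}\ge4B^2\nu^2$ otherwise. Since
$$2\bar\Phi(\lambda/\rho)\le p(\lambda)\le2^{\nu+2}\bar\Phi(\lambda/\rho),$$
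we have $-\log p(\nu^2)=\nu^4/(2\rho^2)+O(\nu)$. For large $\nu$, a factor-2 estimate of $p(\nu^2)$ separates the two cases. Finally, $p(\nu^2)$ is the probability of infeasibility for the capacities $\nu^2c$. □

When the capacities of an undirected network are ours to choose, the tolerance can be absorbed into the cost, and the probabilistic constraint is met exactly.

**Theorem 3 (capacity design).** *Let a connected undirected graph, edge costs $a_k>0$, a risk level $0<\alpha\le1/2$ written in binary, and $0<\varepsilon<1$ be given. An efficient randomized algorithm finds a feasible solution of*
$$\min\big\{\langle a,c\rangle\ \big|\ c\ge0,\ \operatorname{Prob}\{f\text{ is infeasible for }c\}\le\alpha\big\}$$
*whose cost is at most $1+\varepsilon$ times the optimum.*

**Proof.** It suffices to obtain the factor $1+O(\varepsilon)$ for small $\varepsilon$. For $c>0$, let $F_c$ be the load factor and $q(c)$ the least $\lambda$ with $\operatorname{Prob}\{F_c>\lambda\}\le\alpha$. Then $\lambda c$ satisfies the constraint exactly when $\lambda\ge q(c)$. Let
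$$\Delta:=\{c\mid\langle a,c\rangle=1,\ a_kc_k\ge\varepsilon/m\text{ for all }k\}.$$
Normalize a nearly optimal solution and redistribute a fraction $\varepsilon$ of its cost evenly. This gives $c^*\in\Delta$ for which $q^*:=q(c^*)$ is at most $1+2\varepsilon$ times the optimum.

Write $\alpha=\bar\Phi(t)$ and $t':=\max\{t,2/3\}$. By (6), $q(c)\ge t'\rho$, where $\rho$ refers to $c$. The function $F_c$ is $\rho$-Lipschitz in the underlying standard normal vector. The Gaussian isoperimetric inequality [14] therefore says that $\operatorname{Prob}\{F_c>\lambda\}\le\bar\Phi(u)$ implies $\operatorname{Prob}\{F_c>\lambda+s\rho\}\le\bar\Phi(u+s)$ for $s\ge0$. Consequently, for $0<s<1$,
$$\operatorname{Prob}\{F_c>(1+s)q(c)\}\le\bar\Phi(t+st'),\qquad\operatorname{Prob}\{F_c>(1-s)q(c)\}\ge\bar\Phi(t-st').\tag{10}$$

*Moderate risk: $\varepsilon t^2\le\log(1/\varepsilon)$.* Here known methods suffice. By (10), an empirical quantile of $C(\varepsilon)/s^2$ samples gives $q(c)$ with relative error $s$. The feasible capacities form a convex set by Prékopa's theorem [18], so the positively homogeneous function $1/q$ is concave. It is also monotone, so on $\Delta$ it varies by a factor at most $m/\varepsilon$, and in the variables $a_kc_k$ its Lipschitz constant is at most $m/\varepsilon$ times its maximum. A Lipschitz concave function on a simplex in $\mathbb R^m$ can be maximized to within $O(\eta)$ in randomized polynomial time from values accurate to $\eta/m$ [5]. This settles the case.

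*Small risk: $\varepsilon t^2>\log(1/\varepsilon)$.* Now (10) gives, for every $c\in\Delta$,
$$\operatorname{Prob}\{F_c>(1+\varepsilon)q(c)\}\le e^{-\varepsilon t^2}\alpha\le\varepsilon\alpha.\tag{11}$$
Given $c\in\Delta$, construct $G$ by Theorem 1. Let $\mathcal E$ be the exceptional event in (1) at level $q(c)$. Its probability is at most $\alpha^{1/\varepsilon}\le\varepsilon\alpha$.

The probability that $G>\lambda$ is at least $(1-\varepsilon)\alpha$ for $\lambda\le q(c)/2$. By (11), it is at most $2\varepsilon\alpha$ for $\lambda\ge2q(c)$. Scanning the powers of $1+\varepsilon$ with factor-2 estimates, we find $\lambda>0$ such that
$$\operatorname{Prob}\{G>\lambda\}\ge\alpha/8,\qquad\operatorname{Prob}\{G>(1+\varepsilon)\lambda\}\le\alpha/2.$$
The second inequality shows that $(1-\varepsilon)F_c\le(1+\varepsilon)\lambda+\varepsilon q(c)$ with probability at least $1-\alpha$. Hence
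$$q(c)\le(1+4\varepsilon)\lambda.\tag{12}$$

Draw $f$ conditionally on $G>\lambda$, and find by linear programming a set $Y$ with $F_c(f)=|f(Y)|/c(Y)$. By (11) applied to $c^*$, with probability at least $1-16\varepsilon$ we have both $f\notin\mathcal E$ and $F_{c^*}(f)\le(1+\varepsilon)q^*$. In that case
$$(1-3\varepsilon)\lambda\,c(Y)\le|f(Y)|\le(1+\varepsilon)q^*c^*(Y).$$
It follows that
$$\mathrm E\,[c^*(Y)/c(Y)]\ge(1-20\varepsilon)\lambda/q^*.\tag{13}$$

Run projected gradient ascent on $\Delta$ in the variables $a_kc_k$. At the iterate $c^r$, obtain $\lambda_r$ and $Y_r$ as above, and use the linear objective $g_r(c):=c(Y_r)/c^r(Y_r)$. Its coefficients lie in $[0,m/\varepsilon]$, and $g_r(c^r)=1$. Over $R$ rounds, the regret against any fixed point is of order at most $\sqrt R$ times the diameter times the largest gradient norm [23]. So for a suitable $R=O(m^3/\varepsilon^4)$, the average of the $g_r(c^*)$ is at most $1+\varepsilon$.

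Since $0\le g_r(c^*)\le m/\varepsilon$, Azuma's inequality shows that with high probability the average of their conditional expectations is at most $1+2\varepsilon$. By (13), the smallest $\lambda_r$ is then at most $(1+O(\varepsilon))q^*$. Return the corresponding capacities $(1+4\varepsilon)\lambda_rc^r$, which are feasible by (12). □

Independence was used only to estimate $\rho$ within a constant factor and to construct the skeleton.

**Theorem 4 (correlated flows).** *Let $f$ be normal with covariance matrix $\Sigma\ne0$. Theorems 1–3 remain valid, with arbitrary linear forms in $G$, under the following changes.*

(a) *Suppose we are given a decomposition $\Sigma=\Sigma_1+\sum_{l=1}^{\chi}g_lg_l^{\mathsf T}$ and a nonnegative diagonal matrix $\Sigma_0$ with $\Sigma_0\preceq\Sigma_1\preceq\chi\Sigma_0$, where $\chi\ge1$. Then $C(\varepsilon)$ becomes $C(\varepsilon,\chi)$.*

(b) *For arbitrary $\Sigma$, $C(\varepsilon)$ becomes $\exp(C(\varepsilon)\log^3n)$.*

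**Proof.** Now $\|x\|^2:=x^{\mathsf T}\Sigma x$ and $\rho:=\max_K\|x\|$.

(a) Let $\rho_0$ be the value of $\rho$ for $\Sigma_0$. Each of $\rho_0$ and the $F(g_l)$ is at most $\rho$, and $\rho^2\le\chi\rho_0^2+\sum_lF(g_l)^2$. We can therefore scale so that $1/C(\chi)\le\rho\le1$.

Lemmas 2 and 3 need only the upper bound in (3), so they give a $\delta$-skeleton for $\Sigma_0$. For each of its points, take the part of $K$ within $\Sigma_0$-distance $\delta$. Subdivide it by confining each $\langle x,g_l\rangle\in[-1,1]$ to an interval of length $\delta$. The pieces have $\Sigma$-diameter at most $3\sqrt\chi\,\delta$. One point from each nonempty piece gives a $3\sqrt\chi\,\delta$-skeleton of size $C(\delta,\chi)n$.

(b) Merge parallel edges, so that $m\le n^2$. Räcke's tree-based routing [20] gives, in polynomial time, a linear map assigning to each $f$ a flow $z$ that carries it, with $|z_k|\le\Lambda c_kF(f)$ and $\Lambda=O(\log n)$. Write $z_k=c_k\langle v_k,f\rangle$. Then $v_k\in\Lambda K$, so $\|v_k\|\le\Lambda\rho$.

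The identity $\langle x,f\rangle=\sum_{k=(i,j)}(x_i-x_j)z_k$ shows that $K$ lies in the convex hull of the $\pm v_k$. By Maurey's sampling argument [17], each $x\in K$ is within $\delta\rho$ of an average of $\lceil\Lambda^2/\delta^2\rceil$ of these vectors. There are $\exp(O(\delta^{-2}\log^3n))$ such averages. For $\delta=1/4$, the largest seminorm of their nearest points in $K$ determines $\rho$ within a factor 2. After scaling so that $\rho\le1$, the averages form the required skeletons. □

**Implementation.** The construction for Theorem 1 is summarized below. Only the estimates of $\ell$ and of the $\mathrm E\Gamma_j$ are random, and neither requires the simulation of a rare event.

```
procedure ShortSystem(ε);
begin
  scale the capacities so that (3) holds;
  for each scale W do begin
    solve the spreading program with τ = θW;
    for each seed v do
      compute the region U, the space E and the list of v;
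    keep a maximal separated family of popular sets;
  end;
  form the skeleton H and estimate ℓ;
  choose the cells K[1], ..., K[N] with centers h[1], ..., h[N];
  for j := 1 to N do output h[j] and the sample mean of Γ[j];
end;
```

The constant $C(\varepsilon)$ obtained in this way is triply exponential in $1/\varepsilon$. We have not tried to optimize it.

An example shows why the offsets $d_j$ are needed. Take a square of the planar grid with unit capacities, merge everything outside it into the slack node, and let the $f_i$ be independent standard normal variables. Since $c(Y)\ge4\sqrt{|Y|}$, the maximum of $|f(Y)|/c(Y)$ over any fixed family of polynomially many sets is $O(\sqrt{\log n})$ with high probability. The true load factor is of order at least $(\log n)^{3/4}$, by Ding and Wirth's Gaussian version [8] of a theorem of Leighton and Shor [15]. Every polynomial-size selection from the original inequalities thus underestimates the load by an unbounded factor, while the $C(\varepsilon)n$ corrected inequalities of Theorem 1 recover it within a factor $1+O(\varepsilon)$, except with probability $O(\varepsilon)$ for large $n$.
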